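# Adapting to Missingness Shift with √d Unlabeled Records

Claude

*Autonomous unpublished manuscript*

## Abstract

After a change in record-keeping, old labeled data are plentiful and new data are scarce. We ask how many unlabeled target records are needed for Domain Adaptation under Missingness Shift (DAMS), a problem introduced by Zhou, Balakrishnan and Lipton. Consider $d$ bounded, arbitrarily dependent features, with $n_s$ source and $n_t$ target records. When feature scales and missingness rates are nondegenerate, we prove that: (i) the minimax excess risk for the optimal linear target predictor has order $\min\{1,\,d/n_s+\sqrt d/n_t\}$, once $n_s\gtrsim d\log d$; (ii) every scalar weighting in the existing closed-form adjustment loses a factor $\sqrt d$ in the target term, while a simple matrix weighting is optimal; (iii) logistic regression also needs about $\sqrt d$ target records; and (iv) the unrestricted optimal predictor needs order $d$, even if only one rate is unknown.

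## 1 Introduction

Consider a hospital that replaces its record system on a Monday. Its patients are the same as before, but each of the $d$ fields used by its risk model is now filled in at a new, unknown rate. An unfilled field looks exactly like a negative finding. The hospital has years of labeled records from the old system, and unlabeled records from the new one arrive slowly. How long must it wait before it can repair the model?

Zhou et al. (2023) showed that a repair is possible when entries are underreported completely at random (UCAR). Their linear adjustment needs the second-moment matrix of the target features, which can be obtained in two ways. One can compute it from the target records, or rescale the source matrix using estimated relative missingness rates. They average the two estimates with scalar weights and leave the choice of weighting open.

There are $d$ unknown rates and $d$ coefficients to update, so one might expect to wait for order $d$ records. We show that order $\sqrt d$ records are necessary and sufficient. The two estimates fail in different directions. Rescaling is unreliable along directions with large eigenvalues, where small errors in the rates add up. The target sample is unreliable along the remaining directions, because there are too many of them. The right dividing line is the eigenvalue $\sqrt d$, and no scalar weight can draw it.

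We first quantify the cost of scalar weighting. We then prove a lower bound for all estimators and match it with a closed-form procedure. Finally, we show that the square-root threshold extends to logistic regression but not to unrestricted prediction.

## 2 Related Work

The closest work is Zhou et al. (2023), from which we take the model, the identification of the target distribution and the moment identities. They bound the error of each estimated relative rate, but give no finite-sample bound on the risk of the adapted predictor. Rockenschaub et al. (2024) study shifts with observed missingness indicators, where ignorable shifts leave the Bayes predictor unchanged. To our knowledge, the optimal dependence on the unlabeled target sample in DAMS was not known.

Moment corrections for missing covariates are analyzed by Loh and Wainwright (2012). Risebrow and Berrett (2026) obtain minimax rates for linear regression with missing covariates and additional unlabeled data. In these works the missingness patterns are visible and the goal is the complete-data coefficient. That random masking acts as a ridge penalty is known (Wager et al., 2013; Ayme et al., 2023; Zhou et al., 2023), and our upper bound uses this fact.

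Unlabeled target data have been studied under other shifts, including covariate shift in linear models (Lei et al., 2021). Zheng (2026) obtains $1/n_t$ rates for one-parameter changes of the population under a fixed erasure mechanism. Here the population is fixed, the mechanism changes, and the question is the dependence on dimension.

Several of our tools are standard. Ridge shrinkage toward a source predictor is familiar in transfer learning (Kuzborskij and Orabona, 2013). Lemma C.1 adapts the exchangeability argument of Mourtada and Rosasco (2022). The lower bounds use the methods of Assouad and Le Cam (see Tsybakov, 2009) and of van Trees (see Gill and Levit, 1995).

## 3 Problem Setup

**DAMS with UCAR.** Clean data $(X,Y)\in\mathbb R^d\times\mathbb R$ have the same law $P$ in both domains. The observed source and target features are

$$W=X\odot\xi^s,\qquad Z=X\odot\xi^t .$$

The masks are unobserved and independent of $(X,Y)$. Their entries are independent Bernoulli variables with means $p=1-m^s$ and $q=1-m^t$, which we call retention rates. The learner receives $n_s$ independent copies of $(W,Y)$ and, independently, $n_t$ copies of $Z$. We write $n_s=\infty$ when the source law is known.

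Division of vectors is elementwise. The relative retention rate is

$$\rho=q/p,\qquad \rho_j=\Pr(Z_j\ne0)/\Pr(W_j\ne0).$$

**Definition 1 (Nondegenerate instances).** Fix $\kappa\in(0,1/4]$. The class $\mathcal P_d$ consists of all $(P,p,q)$ such that, for every $j$,

$$|X_j|\le1,\qquad \mathbb EX_j^2\ge\kappa,\qquad \mathbb EY^2\le1,\qquad p_j\ge\kappa,\qquad \kappa\le q_j\le1-\kappa .$$

The dependence among features is unrestricted, no linear model is assumed, and each rate may move up or down. The symbols $\lesssim,\gtrsim,\asymp$ and constants $c,C$ depend only on $\kappa$ unless stated otherwise. Throughout, $d$ exceeds a sufficiently large absolute constant.

**The optimal linear predictor.** Put $S=\mathbb EWW^\top$, $a=\mathbb EWY$, $M=\mathbb EZZ^\top$ and $b=\mathbb EZY$. Let $\Phi_\rho(S)$ have off-diagonal entries $\rho_i\rho_jS_{ij}$ and diagonal entries $\rho_jS_{jj}$. Independence of the masks gives

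$$M=\Phi_\rho(S),\qquad b=\rho\odot a,\qquad \beta_*=M^{-1}b .$$

In the notation of Zhou et al., $\rho=1-r^{s\to t}$. Their displayed formula has $r^{s\to t}$ in the cross moment, but their derivation gives the factor $\rho$ used here.

Write $\|x\|_M^2=x^\top Mx$. The excess risk of $\beta$ is

$$\mathcal E(\beta)=\mathbb E(Y-\beta^\top Z)^2-\mathbb E(Y-\beta_*^\top Z)^2=\|\beta-\beta_*\|_M^2 .$$

Conditioning on $X$ shows that $M\succeq\operatorname{diag}(q_j(1-q_j)\mathbb EX_j^2)$. Together with $\mathbb EY^2\le1$, this gives

$$M\succeq\kappa^3I,\qquad \|\beta_*\|_M\le1,\qquad \|\beta_*\|\le\kappa^{-3/2}.\tag{1}$$

## 4 Cost of Scalar Weighting

To isolate the role of target data, let $n_s=\infty$. With weight $\alpha\in[0,1]$ on the empirical target matrix $\widehat M$, Algorithm 2 of Zhou et al. returns

$$\widehat\beta_\alpha=\big((1-\alpha)\Phi_{\widehat\rho}(S)+\alpha\widehat M\big)^{-1}(\widehat\rho\odot a),$$

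where $\widehat\rho$ is the ratio of nonzero proportions. Any convention may be used when the matrix is singular.

**Example 1 (Cancelling Features).** Let $L=\lfloor d/3\rfloor$, $p_j=1$ and $q_j=1/2$. Let $V,Y$ be uniform signs and $R$ a fair bit, all independent. There are three groups of features.

1. The first $L$ features equal $(V+Y/\sqrt L)/2$.
2. The next $L$ equal $V/2$ if $R=0$. If $R=1$, each independently equals $V$ or $0$ with equal probability.
3. The others are independent uniform signs.

The optimal predictor subtracts group 2 from group 1 to cancel $V$. The estimated rates in group 2 share a common error, which spoils the cancellation when $\alpha$ is small. When $\alpha$ is large, the estimator fits noise in group 3.

**Proposition 1.** *In Example 1, for every $\alpha\in[0,1]$,*

$$\liminf_{n_t\to\infty}\,n_t\,\mathbb E\,\mathcal E(\widehat\beta_\alpha)\gtrsim d .$$

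Thus even the best scalar weight for this instance gives the rate $d/n_t$ (proof in Appendix A).

## 5 Impossibility Results

Without indicators, a block of features that is reported less often resembles a block that is present less often. The next example uses this confounding.

Fix an even density $\phi$ supported on $[-\frac1{16},\frac1{16}]$ and positive in the interior, with $\sqrt\phi$ smooth on $\mathbb R$. Let $\sigma^2$ be its variance.

**Example 2 (Balanced Blocks).** Let $k\le d$ be a multiple of 4, and form $k$ blocks of $L=\lfloor d/k\rfloor$ features. Set $\epsilon_B=1$ for $B\le k/2$ and $\epsilon_B=-1$ otherwise. Draw $Y,G_1,\dots,G_k$ independently from $\phi$, let $\bar G$ be the mean of the $G_B$, and put

$$U_B=\tfrac12+\epsilon_B(G_B-\bar G+Y/k)\in[\tfrac14,\tfrac34],\qquad\text{so that}\qquad Y=\sum_B\epsilon_BU_B .$$

Given these variables, the features in block $B$ are independent Bernoulli$(U_B)$. Their target retention rate is an unknown $\theta_B\in[\frac14,\frac34]$. Leftover features are independent fair bits with target retention $1/2$. All source retention rates are $1/2$.

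Knowing $\theta$, one can predict $Y$ with squared error of order $k/L\approx k^2/d$. This is small for $k$ up to a small multiple of $\sqrt d$. But a record carries only bounded information about each $\theta_B$, however large the block is, and the $k$ estimation errors accumulate.

**Theorem 5.1.** *For all sample sizes, including $n_s=\infty$,*

$$\inf_{\widehat\beta}\sup_{\mathcal P_d}\mathbb E\,\mathcal E(\widehat\beta)\gtrsim\min\Big\{1,\ \frac d{n_s}+\frac{\sqrt d}{n_t}\Big\}.$$

*The target term is necessary even for binary features with $P$ and $p$ known.*

Below the threshold, allowing a nonlinear output does not help.

**Proposition 2.** *There is an absolute $c_0>0$ with the following property. For every $\eta\in(0,1)$ there is $c_\eta>0$ such that, if $d$ is large enough and $n_t\le c_\eta\sqrt d$, every learner has expected target risk at least $c_0$ on some instance whose best linear predictor has risk at most $\eta$. The learner may know the source law and output any function.*

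Both results are proved in Appendix B.

## 6 Estimation Results

**Matrix-weighted adjustment.** We fit the target-based estimator with a ridge penalty centered at the source-based estimator.

> **Algorithm 1.** Split each sample into two equal halves, dropping a record if necessary. Set $\tau=\sqrt d$.
>
> 1. From the first halves, compute the ratios of nonzero proportions $\widehat\rho_j$, clipped to $[\kappa,1/\kappa]$. Use 1 if the denominator vanishes.
> 2. From the second source half, compute the empirical moments $\widehat S$ and $\widehat a$. Set $\widehat b=\widehat\rho\odot\widehat a$ and $\beta_0=\Phi_{\widehat\rho}(\widehat S)^{-1}\widehat b$. Reset $\beta_0=0$ if the matrix is singular or $\|\beta_0\|>3\kappa^{-3/2}$.
> 3. From the second target half, compute $\widehat M$. Return
> $$\widehat\beta=(\widehat M+\tau I)^{-1}(\widehat b+\tau\beta_0).$$

Along an eigenvector of $\widehat M$ with eigenvalue $\lambda>0$, the target-based estimate receives weight $\lambda/(\lambda+\sqrt d)$. These weights sum to at most $\sqrt d$.

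**Theorem 6.1.** *There is $C_0=C_0(\kappa)$ such that, if $n_t\ge2\lceil\sqrt d\rceil$ and $C_0\,d\log d\le n_s\le\infty$, Algorithm 1 satisfies*

$$\sup_{\mathcal P_d}\mathbb E\,\mathcal E(\widehat\beta)\lesssim\frac d{n_s}+\frac{\sqrt d}{n_t}.$$

The proof is in Appendix C. To see the idea, take $n_s=\infty$. Errors in the rates perturb the coefficients multiplicatively, and $\|\beta_*\|$ is bounded by (1). So $\beta_0$ has squared *Euclidean* error $O(1/n_t)$, although its excess risk can be $d$ times larger. Shrinking toward it costs $\tau/n_t$, while sampling noise costs $d/(\tau n_t)$. The two balance at $\tau=\sqrt d$.

The zero predictor has excess risk at most 1, so Theorems 5.1 and 6.1 determine the minimax rate.

**Corollary 6.2.** *For every $n_t\ge1$ and $n_s\ge C_0\,d\log d$,*

$$\inf_{\widehat\beta}\sup_{\mathcal P_d}\mathbb E\,\mathcal E(\widehat\beta)\asymp\min\Big\{1,\ \frac d{n_s}+\frac{\sqrt d}{n_t}\Big\}.$$

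**The unrestricted optimal predictor.** The saving disappears when the goal is $\mathbb E[Y\mid Z]$ itself (proof in Appendix D).

**Theorem 6.3.** *Let $n_s=\infty$. Over instances in $\mathcal P_d$ with $|Y|\le1$,*

$$\inf_{\widehat f}\sup\ \mathbb E\big(\widehat f(Z)-\mathbb E[Y\mid Z]\big)^2\asymp\min\{1,\ d/n_t\}.$$

*The lower bound holds even when all features share one target rate.*

**Logistic regression.** The saving does not depend on the closed form of least squares (proof in Appendix E).

**Proposition 3.** *Let $n_s=\infty$ and $Y\in\{0,1\}$. Fix $\Gamma\ge1$, on which constants may depend. Measure excess target logistic loss against the best $\beta$ with $\|\beta\|\le\Gamma$. Uniformly over such instances in $\mathcal P_d$, some estimator has expected excess loss*

$$\lesssim\Big(\frac{\sqrt d}{n_t}+\frac1{\sqrt{n_t}}\Big)\sqrt{\log(dn_t)} .$$

*If $n_t\le c\sqrt d$, every estimator has expected excess loss at least $c$ on some such instance.*

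## 7 Discussion

The amount of target data needed depends on the predictor being repaired. Least squares needs order $\sqrt d$ records when all $d$ rates change, whereas the unrestricted predictor can need order $d$ when a single shared rate changes. For linear models, the source and target moments should be weighted direction by direction.

The results have limits. We have not optimized the dependence on $\kappa$, and the upper bounds do not cover very rare features or features that the target records perfectly. The range $d\lesssim n_s\lesssim d\log d$ is not settled. For logistic regression we determine the threshold only up to a factor $\sqrt{\log d}$, with the source law known. The results are worst-case and we report no experiments, so the gain on clinical data remains to be measured.

## Appendix A: Suboptimality of Scalar Weights

This section proves Proposition 1. Example 1 lies in $\mathcal P_d$, since the three groups have second moments $(1+1/L)/4$, $3/8$ and $1$.

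By symmetry, $\beta_*$ takes values $\beta_{(1)},\beta_{(2)},0$ on the three groups. The vector $b$ equals $1/(4\sqrt L)$ on group 1 and vanishes elsewhere. The normal equations, multiplied by 16, are

$$\frac{(L+1)^2}{L}\beta_{(1)}+L\beta_{(2)}=\frac4{\sqrt L},\qquad L\beta_{(1)}+(L+2)\beta_{(2)}=0 .$$

As $L\to\infty$, these give $\sqrt L\beta_{(1)}\to1$, $\sqrt L\beta_{(2)}\to-1$ and $\|\beta_*\|_M^2=b^\top\beta_*\to1/4$.

Now fix $d$ and put $e_j=\mathbf 1\{Z_j\ne0\}/\Pr(Z_j\ne0)-1$. Then $\widehat\rho_j/\rho_j-1$ is the sample mean of $e_j$. By the delta method, $\sqrt{n_t}\,M(\widehat\beta_\alpha-\beta_*)$ converges in law to a centered Gaussian with the covariance of the centered vector $\Psi$, where

$$\Psi_i=\alpha\,(e_ib_i+b_i-Z_iZ^\top\beta_*)-(1-\alpha)\sum_{j\ne i}M_{ij}e_j\beta_{*j}.$$

The portmanteau theorem gives $\liminf n_t\,\mathbb E\,\mathcal E(\widehat\beta_\alpha)\ge\mathbb E\,\Psi^\top M^{-1}\Psi$.

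*Case $\alpha\ge1/2$.* Group 3 forms a diagonal block $I/2$ of $M$. There $\Psi_i=-\alpha Z_iZ^\top\beta_*$, with $Z_i$ independent of $Z^\top\beta_*$. This block contributes at least $\alpha^2L\|\beta_*\|_M^2\gtrsim d$.

*Case $\alpha\le1/2$.* Take $i$ in group 2. Cauchy–Schwarz gives $\Psi^\top M^{-1}\Psi\ge\Psi_i^2/M_{ii}\ge\Psi_i^2$. We have $M_{ij}=1/16$ for all other $j$ in groups 1 and 2. Moreover, $\mathbb E[e_j\mid R]$ is $0$ on group 1 and $(-1)^R/3$ on group 2. Since $\|Z_iZ^\top\beta_*\|_{L^2}\le1$, Jensen's inequality yields

$$\|\Psi_i\|_{L^2}\ge(1-\alpha)(L-1)|\beta_{(2)}|/48-1\gtrsim\sqrt d .\qquad\blacksquare$$

## Appendix B: Lower Bounds

This section proves Theorem 5.1 and Proposition 2. Let $H$ be the Hellinger distance, defined as the $L^2$ distance between root densities. The total variation distance between $n$-fold products is at most $\sqrt n\,H$.

### B.1 Properties of Example 2

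Direct calculation gives

$$\operatorname{Cov}(U)=\sigma^2\Big(I-\frac{k-1}{k^2}\epsilon\epsilon^\top\Big)\succeq\frac{\sigma^2}kI.\tag{2}$$

Put $\widehat U_B=(L\theta_B)^{-1}\sum_{j\in B}Z_j$. Given $U$, these variables are independent, with means $U_B$ and variances at most $3/L$. The linear predictor $\sum_B\epsilon_B\widehat U_B$ therefore shows that

$$\mathbb E(Y-\beta_*^\top Z)^2\le3k/L.\tag{3}$$

The source law does not depend on $\theta$. Given $T=\theta\odot U$, the target features in block $B$ are independent Bernoulli$(T_B)$. We may therefore replace each target record by the more informative observation $(T,\bar G)$.

The map $(G,Y)\mapsto(U,\bar G)$ is an affine bijection, with inverse

$$Y=\epsilon^\top U,\qquad G_B=\epsilon_B(U_B-\tfrac12)+\bar G-Y/k .$$

So $(T,\bar G)$ has density proportional to $\phi(Y)\prod_B\phi(G_B)/\theta_B$, evaluated at $U=T/\theta$. Its square root is smooth and compactly supported.

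Let $\ell=\phi'/\phi$ and $J=\int\ell^2\phi<\infty$. The score with respect to $\log\theta_B$ is

$$\Lambda_B=-1-\epsilon_BU_B\Big(\ell(Y)+\ell(G_B)-\frac1k\sum_{B'}\ell(G_{B'})\Big).$$

It is centered, is a function of $(G,Y)$ alone, and satisfies $\mathbb E\Lambda_B^2\le I_0:=2+4J$. If $\theta$ and $\theta'$ differ only in coordinate $B$, integrating the derivative of the root density shows that the laws of the target samples satisfy

$$\mathrm{TV}\le\tfrac12\sqrt{n_tI_0}\,|\log\theta_B-\log\theta'_B|.\tag{4}$$

### B.2 The target term

Let $k$ be the largest multiple of 4 with $k/L\le\sigma^2/192$, so that $k\asymp\sqrt d$. Put $h=1/(8\sqrt{n_tI_0})$. For $\omega$ uniform on $\{\pm1\}^{k/2}$, set

$$\theta_{2i-1}=\tfrac12+h\omega_i,\qquad\theta_{2i}=\tfrac12 .$$

By (4), flipping one sign changes the sample law by at most $1/2$ in total variation. Every estimator of $\omega$ thus errs on each sign with probability at least $1/4$, and makes at least $k/8$ errors in expectation. We show that a good linear predictor makes fewer errors possible.

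Fix $\beta$, and write $f=\beta^\top Z$ and $\bar\beta_B=\sum_{j\in B}\beta_j$. Define

$$g_i=\widehat U_{2i-1}-\widehat U_{2i},\qquad\lambda(x)=\big(\sigma^2-\mathbb EU_1^2/L\big)x+\frac1{2L}.$$

The slope of $\lambda$ is at least $\sigma^2/2$. For $j$ in block $B'$, conditioning on $U$ gives

$$\mathbb E[\widehat U_BZ_j]=\theta_{B'}\,\mathbb E[U_BU_{B'}]+\mathbf 1\{B=B'\}\,\frac{1/2-\theta_B\,\mathbb EU_1^2}{L}.$$

Paired blocks have the same sign. By (2), $\mathbb E[g_iZ_j]$ therefore equals $\lambda(\theta_{2i-1})$ on block $2i-1$, equals $-\lambda(1/2)$ on block $2i$, and vanishes elsewhere. It follows that the $g_i$ are orthogonal, with $\mathbb Eg_i^2\le2\sigma^2+4/L\le1$. Also $\mathbb E[g_iY]=0$.

Each $g_i$ is linear in $Z$, so the normal equations give $\mathbb E[g_i\,\beta_*^\top Z]=0$. Bessel's inequality now yields

$$\mathcal E(\beta)\ge\sum_iD_i(\omega_i)^2,\qquad D_i(w)=\lambda(\tfrac12+hw)\bar\beta_{2i-1}-\lambda(\tfrac12)\bar\beta_{2i}.\tag{5}$$

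Separately, (2) and (3) give

$$\frac{3k}L+\mathcal E(\beta)\ge\operatorname{Var}\big(\mathbb E[f-Y\mid U]\big)\ge\frac{\sigma^2}k\sum_B(\theta_B\bar\beta_B-\epsilon_B)^2\ge\frac{\sigma^2}{4k}\,\#\{B:|\bar\beta_B|<\tfrac12\}.\tag{6}$$

Let $\widehat\omega_i$ minimize $|D_i(w)|$ over $w=\pm1$. The two values of $D_i$ differ by at least $\sigma^2h|\bar\beta_{2i-1}|$. So if $\widehat\omega_i\ne\omega_i$, then either $|\bar\beta_{2i-1}|<1/2$ or $|D_i(\omega_i)|\ge\sigma^2h/4$. By (5) and (6),

$$\#\{i:\widehat\omega_i\ne\omega_i\}\le\frac k{16}+\Big(\frac{4k}{\sigma^2}+\frac{16}{\sigma^4h^2}\Big)\mathcal E(\beta).$$

Apply this to $\beta=\widehat\beta$ and take expectations. The left side is at least $k/8$, so

$$\mathbb E\,\mathcal E(\widehat\beta)\gtrsim\min\{1,kh^2\}\asymp\min\{1,\sqrt d/n_t\}.$$

### B.3 The source term

This part is the usual regression lower bound. Take $X$ uniform on $\{\pm1\}^d$, $p_j=q_j=1/2$, and $Y=h\,\omega^\top X+\mathcal N(0,1/2)$. Here $\omega$ is uniform on $\{\pm1\}^d$ and $h^2=1/(8\max\{n_s,d\})$.

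Then $\mathcal E(\beta)=\frac12\|\beta-h\omega\|^2$, and the target sample is independent of $\omega$. Even with clean source features, flipping one sign gives Kullback–Leibler divergence $4n_sh^2\le1/2$. By Pinsker's inequality, each sign is misestimated with probability at least $1/4$. Thus $\mathbb E\,\mathcal E\ge dh^2/8\gtrsim\min\{1,d/n_s\}$. Together with B.2, this proves Theorem 5.1. $\blacksquare$

### B.4 Arbitrary predictors

In Example 2, draw the variables $\theta_B-1/2$ independently from $\phi$. Index the test record by 0, and reveal $(T^i,\bar G^i)$ for $0\le i\le n_t$. The prediction $\widehat f$ is a randomized function of these data, and we may clip it to $[-1,1]$. The test label is $Y^0=\sum_B\epsilon_BT^0_B/\theta_B$.

Let $\pi$ be the joint density of $\log\theta$ and the data, and let $\nabla$ denote the gradient in $\log\theta$. Put $v_B=\epsilon_B(T_B^0-1/4)$. Integration by parts in $\log\theta$ gives

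$$\mathbb E\big[(\widehat f-Y^0)\,v^\top\nabla\log\pi\big]=\mathbb E[v^\top\nabla Y^0]=-\tfrac12\sum_B\operatorname{Var}(U_B)\le-\frac{k\sigma^2}4 .$$

The vector $\nabla\log\pi$ is the sum of the prior score and the scores $\Lambda^0,\dots,\Lambda^{n_t}$. Each has expected squared norm at most $kI_0$. Moreover $\|v\|^2\le k$. We also have $\mathbb Evv^\top\preceq I$, because $\mathbb ET^0_B=1/4$ and

$$\operatorname{Cov}(T^0)=\tfrac14\operatorname{Cov}(U)+\sigma^2\,\mathbb E[U_1^2]\,I .$$

The scores $\Lambda^1,\dots,\Lambda^{n_t}$ are centered, mutually independent and independent of $v$. Hence

$$\mathbb E(v^\top\nabla\log\pi)^2\le3I_0(n_tk+2k^2).$$

For $n_t\le k$, Cauchy–Schwarz gives

$$\mathbb E(\widehat f-Y^0)^2\ge c_0:=\frac{\sigma^4}{144I_0}.\tag{7}$$

Choose the largest admissible $k$ with $3k/L\le\eta$, so that $k\asymp\sqrt{\eta d}$ for large $d$. Then (3) and (7) prove Proposition 2. $\blacksquare$

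## Appendix C: Error Bound for the Matrix-Weighted Adjustment

This section proves Theorem 6.1. Define

$$\|x\|_\tau^2=\min_{u+v=x}\big(\|u\|_M^2+\tau\|v\|^2\big)=x^\top\tau M(M+\tau I)^{-1}x .$$

By (1) and $\tau\ge1$,

$$\tfrac12\kappa^3\|x\|^2\le\|x\|_\tau^2\le\min\{\|x\|_M^2,\ \tau\|x\|^2\}.\tag{8}$$

### C.1 The ridge step

**Lemma C.1.** *Fix $\beta_0$ and $\widehat b$. Let $\widehat M=N^{-1}\sum_{i=1}^NZ_iZ_i^\top$ be computed from $N\ge d/\tau$ independent target records. Then*

$$\mathbb E\,\mathcal E(\widehat\beta)\lesssim\|\beta_0-\beta_*\|_\tau^2+\frac{\|\widehat b-b\|^2}\tau+\frac d{N\tau}.$$

*Proof.* Let $Z_0$ be a fresh record. Put $M'=\widehat M+Z_0Z_0^\top/N$ and $\beta'=(M'+\tau I)^{-1}(\widehat b+\tau\beta_0)$. The Sherman–Morrison formula gives

$$Z_0^\top\widehat\beta=(1+h)Z_0^\top\beta',\qquad h=N^{-1}Z_0^\top(\widehat M+\tau I)^{-1}Z_0\le\frac d{N\tau}\le1 .$$

Thus $Z_0^\top(\widehat\beta-\beta_*)=(1+h)Z_0^\top(\beta'-\beta_*)+hZ_0^\top\beta_*$. Since $\beta'$ is symmetric in $Z_0,\dots,Z_N$, averaging over their roles gives

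$$\mathbb E\,\mathcal E(\widehat\beta)\le8\,\mathbb E\|\beta'-\beta_*\|_{M'}^2+\frac{2d}{N\tau}.$$

For any fixed decomposition $\beta_0-\beta_*=u+v$,

$$\beta'-\beta_*=(M'+\tau I)^{-1}\big[\tau u+\tau v+(\widehat b-b)+(b-M'\beta_*)\big].$$

Diagonalizing $M'$ shows that

$$\|\tau(M'+\tau I)^{-1}u\|_{M'}\le\|u\|_{M'},\qquad\|(M'+\tau I)^{-1}x\|_{M'}^2\le\|x\|^2/\tau .$$

We have $\mathbb E\|u\|_{M'}^2\le2\|u\|_M^2$. The vectors $Z_iZ_i^\top\beta_*$ have mean $b$ and expected squared norm at most $d\|\beta_*\|_M^2\le d$. Therefore

$$\mathbb E\|M'\beta_*-b\|^2\le\frac{(N+1)d+\|b\|^2}{N^2}\le\frac{3d}N .$$

Combine these bounds and minimize over $u,v$. $\square$

### C.2 The estimated rates

Let $n=\min\{n_s,n_t\}$ and $\delta=1/\widehat\rho-1/\rho$. Every population nonzero proportion is at least $\kappa^2$. Because of clipping, $|\widehat\rho_j-\rho_j|$ and $|\delta_j|$ are at most a constant times the sum of the errors in the two empirical proportions. The variance bound and Hoeffding's inequality give

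$$\mathbb E(\widehat\rho_j-\rho_j)^2+\mathbb E\delta_j^2\lesssim1/n,\qquad\Pr(\|\delta\|_\infty>\kappa^4/4)\le4de^{-cn}\lesssim1/n,\tag{9}$$

where the last step uses $d\le n^2$. Since $|a_j|\le1$ and $\mathbb E\|\widehat a-a\|^2\lesssim d/n_s$,

$$\mathbb E\|\widehat b-b\|^2\lesssim d/n.\tag{10}$$

### C.3 The source-based estimate

Define

$$F=WW^\top+\operatorname{diag}\big((1/\rho_j-1)W_j^2\big),\qquad A=\mathbb EF,\qquad\gamma=\rho\odot\beta_* .$$

Then $A=\operatorname{diag}(1/\rho)\,M\operatorname{diag}(1/\rho)$, so $A\gamma=a$ and $\|\gamma\|_A\le1$. The diagonal lower bound preceding (1) gives $A\succeq\kappa^4I$. Also $S\preceq A+I$. Hence $\|\gamma\|$ and $\|\gamma\|_S$ are bounded by constants.

Let $A_1$ be the average of $F$ over the second source half. We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) in the following form. The average of $N$ independent positive semidefinite $d\times d$ matrices, each with mean $I$ and norm at most $K$, has an eigenvalue below $1-x$ with probability at most $de^{-x^2N/(2K)}$, for $x\in[0,1]$.

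Since $0\preceq F+I\preceq(d+1/\kappa)I$, this applies to $(A+I)^{-1/2}(F+I)(A+I)^{-1/2}$. Take $x=\kappa^4/4$, so that $x(A+I)\preceq A/2$. The event

$$\Omega_1=\{A_1\succeq A/2\}$$

then fails with probability at most $de^{-cn_s/d}$. This is $O(1/n_s)$ when $C_0$ is large enough.

On $\Omega_1$, put $\gamma_1=A_1^{-1}\widehat a$. Then $\|\gamma_1-\gamma\|_A^2\le4\kappa^{-4}\|\widehat a-A_1\gamma\|^2$. The vector $\widehat a-A_1\gamma$ averages independent copies of the centered vector $WY-F\gamma$, and

$$\mathbb E\|WY-F\gamma\|^2\le3\big(d+d\|\gamma\|_S^2+\kappa^{-2}\|\gamma\|^2\big)\lesssim d .$$

Consequently,

$$\mathbb E\big[\mathbf 1_{\Omega_1}\|\gamma_1-\gamma\|_A^2\big]\lesssim d/n_s,\qquad\mathbb E\big[\mathbf 1_{\Omega_1}\|\gamma_1\|^2\big]\lesssim1.\tag{11}$$

Next put $A_2=A_1+\operatorname{diag}(\delta_j\widehat S_{jj})$, so that $\Phi_{\widehat\rho}(\widehat S)=\operatorname{diag}(\widehat\rho)A_2\operatorname{diag}(\widehat\rho)$. On the event $\Omega=\Omega_1\cap\{\|\delta\|_\infty\le\kappa^4/4\}$, we have $A_2\succeq\kappa^4I/4$. Before any reset, $\beta_0=\gamma_2/\widehat\rho$ with $\gamma_2=A_2^{-1}\widehat a$. Thus

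$$\beta_0-\beta_*=\frac{\gamma_1-\gamma}\rho+\delta\odot\gamma_1+\frac{\gamma_2-\gamma_1}{\widehat\rho},\qquad\gamma_2-\gamma_1=-A_2^{-1}\operatorname{diag}(\delta_j\widehat S_{jj})\,\gamma_1 .$$

The first term has $M$-norm $\|\gamma_1-\gamma\|_A$. The other two have Euclidean norm $O(\|\delta\odot\gamma_1\|)$. On $\Omega$, therefore,

$$\|\beta_0-\beta_*\|_\tau^2\lesssim\|\gamma_1-\gamma\|_A^2+\tau\|\delta\odot\gamma_1\|^2.\tag{12}$$

The reset preserves (12). Indeed, if $\|\beta_0\|>3\kappa^{-3/2}$, then (1) and (8) give $\|\beta_0-\beta_*\|_\tau^2\ge2$, whereas $\|\beta_*\|_\tau^2\le1$. Off $\Omega$, the reset ensures $\|\beta_0-\beta_*\|_\tau^2\lesssim\tau$.

By sample splitting, $\delta$ is independent of $(A_1,\widehat a)$. Combining (9), (11), (12) and $\Pr(\Omega^c)\lesssim1/n$ gives

$$\mathbb E\|\beta_0-\beta_*\|_\tau^2\lesssim d/n_s+\tau/n .$$

Apply Lemma C.1 conditionally on $(\beta_0,\widehat b)$, and use (10) with $\tau=\sqrt d$. The result is $O(d/n_s+\sqrt d/n)=O(d/n_s+\sqrt d/n_t)$. When $n_s=\infty$, the source quantities are exact and the same proof applies. $\blacksquare$

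## Appendix D: The Unrestricted Optimal Predictor

This section proves Theorem 6.3.

**Upper bound.** For bounded measurable $g_0,\dots,g_d$, conditioning on $(X,Y)$ gives

$$\mathbb E\Big[g_0(Y)\prod_jg_j(Z_j)\Big]=\mathbb E\Big[g_0(Y)\prod_j\big(\rho_jg_j(W_j)+(1-\rho_j)g_j(0)\big)\Big].$$

So the source law and $\rho$ determine the law $Q_\rho$ of $(Z,Y)$. This is the identification result of Zhou et al. Let $\Theta$ be the set of relative rates of instances in $\mathcal P_d$ that have the given source law.

For $\rho,\rho'\in\Theta$, let $\rho''$ be their coordinatewise minimum. The law $Q_{\rho''}$ arises from either instance by lowering its target retention rates, which stay in $[\kappa^2,1-\kappa]$. Comparing the product laws of the masks, and using data processing and the triangle inequality, gives

$$H(Q_\rho,Q_{\rho'})\lesssim\|\rho-\rho'\| .$$

Let $\widetilde\rho_j$ be the empirical target nonzero proportion divided by $\Pr(W_j\ne0)$. From a countable dense subset of $\Theta$, choose $\widehat\rho$ whose distance to $\widetilde\rho$ is within $1/n_t$ of the infimum. Then $\|\widehat\rho-\rho\|\le2\|\widetilde\rho-\rho\|+1/n_t$, so $\mathbb E\|\widehat\rho-\rho\|^2\lesssim d/n_t$. Output the regression function of $Q_{\widehat\rho}$, with values in $[-1,1]$.

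Let $\bar Q$ combine the $Z$-marginal of $Q_\rho$ with the conditional label law of $Q_{\widehat\rho}$. The triangle inequality and data processing give $H(Q_\rho,\bar Q)\le2H(Q_\rho,Q_{\widehat\rho})$. Two laws on $[-1,1]$ have means differing by at most twice their Hellinger distance. Integrating over $Z$ bounds the excess risk by $16H^2(Q_\rho,Q_{\widehat\rho})$, whose expectation is $O(\min\{1,d/n_t\})$.

**Lower bound.** Let $U-1/2\sim\phi$. Given $U$, let all features be independent Bernoulli$(U)$. Set $Y=\cos(\nu U)$ with $\nu=c_1\sqrt d$, where $c_1$ is chosen below. Take $p_j=1/2$ and $q_j=\theta$, where $1/\theta\in[2-4\pi/\nu,\,2]$. With $T=\theta U$, the label is $y_\theta(T)=\cos(\nu T/\theta)$.

Let $\mu$ be the law of $(T,Z)$ when $T$ is uniform on $[\frac14-\frac1{128},\frac14+\frac1{128}]$ and the $Z_j$ are independent Bernoulli$(T)$ given $T$. For large $d$ and $T$ in this interval, $|T/\theta-1/2|\le1/32$. So under every $\theta$, the law of $(T,Z)$ is at least $c_2\mu$, for an absolute $c_2>0$.

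Let $f_\theta=\mathbb E_\theta[Y\mid Z]$, and let $\bar Z$ be the mean of the coordinates of $Z$. The predictor $\cos(\nu\bar Z/\theta)$ has risk at most $\nu^2\,\mathbb E(\bar Z/\theta-U)^2\le c_1^2$. Taking $c_1=\sqrt{c_2}/8$ gives $\|f_\theta-y_\theta\|_{L^2(\mu)}\le1/8$.

At the two endpoint values of $\theta$, the functions $y_\theta$ differ by $2\sin((2\nu-2\pi)T)\sin(2\pi T)$. This has $L^2(\mu)$ norm at least 1 for large $d$. The endpoint functions $f_\theta$ are therefore at least $1/2$ apart.

The score of $T$ with respect to $\log\theta$ is $-1-U\ell(U-1/2)$, with second moment at most $I_0$. So (4) holds here too. The range of $\log\theta$ has length $O(1/\nu)$. Divide it into $K\lesssim1+\sqrt{n_t/d}$ intervals of length at most $(n_tI_0)^{-1/2}$.

By the triangle inequality, some adjacent pair satisfies $\|f_\theta-f_{\theta'}\|_{L^2(\mu)}\ge1/(2K)$. Their sample laws are within total variation $1/2$. Under one of them, any estimator is at least $1/(4K)$ from the truth in $L^2(\mu)$ with probability at least $1/4$. Its expected excess risk is at least $c_2/(64K^2)\gtrsim\min\{1,d/n_t\}$. $\blacksquare$

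## Appendix E: Logistic Regression

This section proves Proposition 3. Put $\psi(u)=\log(1+e^u)$. The target logistic loss is

$$\mathcal L_\rho(\beta)=\mathbb E_{Q_\rho}\psi(\beta^\top Z)-\beta^\top(\rho\odot a).$$

**Upper bound.** We first show that, for $\rho,\rho'\in\Theta$ and every $\gamma$,

$$|\mathcal L_\rho(\gamma/\rho)-\mathcal L_{\rho'}(\gamma/\rho')|\lesssim\|\gamma\|^2\|\rho-\rho'\|_\infty.\tag{13}$$

Both linear terms equal $\gamma^\top a$. With $\rho''$ as in Appendix D, obtain $Z''$ from $Z$ by retaining entry $j$ with probability $\rho''_j/\rho_j$. Given $Z$, the variable $\gamma^\top(Z''/\rho'')$ has mean $\gamma^\top(Z/\rho)$ and variance $O(\|\gamma\|^2\|\rho-\rho'\|_\infty)$. Since $0\le\psi''\le1/4$, the losses at $\rho$ and $\rho''$ differ by at most this order. The same holds for $\rho'$ and $\rho''$, which proves (13).

Let $\Delta=C\sqrt{\log(dn_t)/n_t}$. If $\Delta>1$, output zero. Otherwise compute $\widetilde\rho$ and $\widehat\rho$ from half the target sample as in Appendix D, using the supremum norm. By Hoeffding's inequality, $\|\widehat\rho-\rho\|_\infty\le\Delta$ with probability at least $1-1/(dn_t)$.

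Let $\beta_0$ minimize $\mathcal L_{\widehat\rho}$ over the ball of radius $\Gamma/\kappa^2$. Let $\beta^\circ$ be the comparator, and put $u=\beta_0\odot\widehat\rho/\rho$. On the event above, $\|u-\beta_0\|\le C'\Delta$. Applying (13) twice gives

$$\mathcal L_\rho(u)\le\mathcal L_{\widehat\rho}(\beta_0)+O(\Delta)\le\mathcal L_{\widehat\rho}(\beta^\circ\odot\rho/\widehat\rho)+O(\Delta)\le\mathcal L_\rho(\beta^\circ)+O(\Delta).$$

We now use a standard bound (Shalev-Shwartz and Ben-David, 2014, Chapter 14). For a convex function on a ball of radius $D$, with unbiased stochastic gradients of norm at most $K$, averaged projected gradient descent from the center has expected suboptimality at most $DK/\sqrt N$ after $N$ steps of size $D/(K\sqrt N)$.

Run this method on the second target half, over the ball of radius $C'\Delta$ around $\beta_0$. Use the gradients $\psi'(\beta^\top Z)Z-\widetilde\rho\odot a$. Their norm is $O(\sqrt d)$, so the optimization error is $O(\Delta\sqrt{d/n_t})$.

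The function being optimized differs from $\mathcal L_\rho$ by a linear function with gradient norm at most $\|\widetilde\rho-\rho\|$. The expected variation of this difference over the ball is also $O(\Delta\sqrt{d/n_t})$. On the exceptional event the output has bounded norm, so its loss is $O(\sqrt d)$, which contributes $O(1/n_t)$. The total is $O(\Delta+\Delta\sqrt{d/n_t})$, as claimed.

**Lower bound.** In B.4, replace the label by a Bernoulli$(\psi'(Y))$ variable. The loss of a predicted logit $f$ exceeds that of the true logit $Y$ by the expectation of

$$\psi(f)-\psi(Y)-\psi'(Y)(f-Y).$$

This quantity is at most $(f-Y)^2/8$. It is at least $\frac12\psi''(1)(\bar f-Y)^2$, where $\bar f$ is $f$ clipped to $[-1,1]$.

The comparator $\sum_B\epsilon_B\widehat U_B$ has squared coefficient norm at most $16k/L$ and squared error at most $3k/L$. Choose $k\asymp\sqrt d$ with $k/L$ a sufficiently small constant, so that this comparator is admissible. By (7), every learner with $n_t\le k$ then has expected excess loss at least

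$$\tfrac12\psi''(1)\,c_0-\frac{3k}{8L}\ge c$$

on some instance. $\blacksquare$
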